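# Curiosity Kills the Far-Sighted Bayesian Cat

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-optimal reinforcement learner explores only when it expects exploring to pay. Asymptotically optimal agents are known to end up destroyed or incapacitated, and the Bayes-optimal agent AIXI is not asymptotically optimal, so Bayesian restraint looks like a way out. We show that for a far-sighted agent with small average reward, it is not. Under every universal prior over computable environments, and every normalized Solomonoff prior, such an agent tries everything infinitely often as long as its mistakes look recoverable. It too is destroyed or incapacitated. The threshold on the reward does not depend on the dangers, and it shrinks with the size of the environment more slowly than any computable function. The cause is that at low reward, every universal prior is optimistic. This also gives AIXI an optimality theorem that holds for every universal machine. With rewards of size $2^{-k}$, its value converges to the optimum in every deterministic environment of complexity at most $k-O(1)$, and it repeats exactly those experiments whose cost becomes arbitrarily small. Under geometric discounting, optimality fails at complexity $k+O(\log k)$.

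## I. Introduction

An agent with one life has to decide when to stop experimenting. Cohen, Catt, and Hutter [1] showed that an agent which is asymptotically optimal in all computable environments cannot stop. Unless its value is already near the maximum, it tries everything, and so it is destroyed or loses the ability to destroy itself.

They point to two ways around this. One is to hand exploration to a mentor. The other is the behavior of AIXI [2], which weighs each experiment against its risks and can give up exploring for good [3], [4]. Their theorem does not apply to AIXI. Indeed, little has seemed provable about how AIXI explores, because a suitable universal machine makes it imitate any computable policy that earns some reward [4].

We fix the machine first, and ask what AIXI does when its rewards are far below the maximum it can imagine. In this regime the answer is the same for every machine.

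- A far-sighted AIXI whose mistakes look recoverable tries everything infinitely often, and is destroyed or incapacitated. This covers communicating Markov decision processes (MDPs) with arbitrary computable traps hidden in them.
- In a deterministic environment, once rewards are small compared to the environment's prior weight, AIXI's value converges to the optimum. It repeats an experiment forever if and only if the experiment's cost becomes arbitrarily small.
- The reward level needed for that optimality is determined up to a logarithmic term in the exponent.

One consequence is that caring about the future can be fatal. Consider an action that never pays and is sometimes lethal. With geometric discounting, a poorly paid AIXI takes it finitely often and may survive. With a growing horizon, it keeps taking it until it dies.

Section II gives notation, and Section III reviews what is known about Bayesian exploration. Section IV proves the negative result. Section V determines when AIXI stops exploring. Section VI works through an example and shows why the hypotheses are needed. Two proofs are deferred to the appendices.

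## II. Notation and Definitions

The action set $\mathcal A$ is finite, and contains $0$ and at least one other action. After action $a_t$, the agent receives a percept $e_t=(o_t,r_t)$, with observation $o_t\in\mathbb N$ and reward $r_t\in\mathbb Q\cap[0,1]$. Let $\top:=(0,1)$. We write $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$, and $\epsilon$ for the empty history. A *life* is an infinite history.

An environment $\nu$ specifies probability distributions $\nu(e\mid ha)$, and $\nu(h_{<t}):=\prod_{k<t}\nu(e_k\mid h_{<k}a_k)$. The true environment $\mu$ is computable. Policies are deterministic. A policy $\pi$ and an environment $\nu$ induce a measure $\mathrm P^\pi_\nu$ on lives, with expectation $\mathbb E^\pi_\nu$. We say $\pi$ is *executed on* $[t,u]$ if $a_k=\pi(h_{<k})$ for $t\le k\le u$.

The discount $\gamma_t\ge0$ has $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$. We assume throughout that $\lambda:=\inf_t\Gamma_{t+1}/\Gamma_t>0$, which holds for geometric and power-law discounts. The return and the value are

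$$R_t:=\frac1{\Gamma_t}\sum_{k\ge t}\gamma_kr_k,\qquad V^\pi_\nu(h_{<t}):=\mathbb E^\pi_\nu[R_t\mid h_{<t}].$$

Let $V^*_\nu(h)$ be the supremum of $V^\pi_\nu(h)$ over all policies, and $Q^*_\nu(h,a)$ the supremum over policies with $\pi(h)=a$.

$K$ denotes prefix complexity on an arbitrary universal machine [5]. The complexity of a computable object is the least complexity of a program index for it. A *semimeasure* is a function $M\ge0$ with $M(\epsilon)\le1$ and $M(h)\ge\sum_eM(hae)$ for all $h,a$.

**Definition 1 (AIXI).** Let $M$ be either

1. $\sum_i2^{-K(i)}\nu_i$, where $i$ ranges over the indices of computable environments $\nu_i$; or
2. a *universal semimeasure*, that is, a lower semicomputable semimeasure that dominates every other one up to a constant factor.

Let $\xi(e\mid ha):=M(hae)/\sum_{e'}M(hae')$. AIXI is any policy $\pi^*$ with $V^{\pi^*}_\xi(h)=V^*_\xi(h)$ for all $h$.

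In the first case, $\xi$ is a Bayes mixture over the model class of [1]. In the second, it is the normalized Solomonoff prior. Our proofs cover both. Probabilities refer to $\mathrm P^{\pi^*}_\mu$ unless stated otherwise, and constants may depend on $M$ and the discount.

We use two standard facts. First, each computable $\nu$ satisfies $M\ge w_\nu\nu$ with $w_\nu=2^{-K(\nu)-O(1)}$. Since $\xi(e\mid ha)\ge M(hae)/M(h)$, every policy satisfies

$$\mathrm P^\pi_\xi(\,\cdot\mid h)\ \ge\ w_\nu\frac{\nu(h)}{M(h)}\,\mathrm P^\pi_\nu(\,\cdot\mid h).\tag{1}$$

Second, if one measure on sequences is absolutely continuous with respect to another, their conditional distributions over the whole future merge in total variation, almost surely under the first [6]. By (1), this gives

$$V^*_\xi(h_{<t})-V^{\pi^*}_\mu(h_{<t})\to0\quad\text{with probability 1.}\tag{2}$$

## III. Review of Bayesian Exploration

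A Bayes-optimal agent is self-optimizing if its model class admits a self-optimizing policy [7]. The class of all computable environments does not. Orseau [3] showed that AIXI can stop exploring too early. Leike and Hutter [4] constructed dogmatic priors: for any computable policy and any $\varepsilon>0$, some universal prior makes AIXI follow that policy as long as its value exceeds $\varepsilon$. They concluded that, without assumptions on the machine, AIXI need not succeed even in ergodic MDPs. Their machine is chosen after $\varepsilon$. We choose the reward level after the machine.

Rescaling the true rewards does not change which policies are optimal, but it does change AIXI, which still considers a reward of 1 possible. Ebtekar and Cohen [8] use this effect, following the pessimistic agent of [9]. They place the true rewards near the top of the range, and show that AIXI then shuns simple unprecedented events, because it assigns substantial probability to minimal reward afterward. Our Lemma 1 is their observation with maximal reward in place of minimal. The new step is to show that, at low reward, this hope outweighs all of the prior's fears, however small the probabilities on both sides have become.

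We borrow several other ideas. The environments that reward the $n$th repetition of an experiment come from [1]. That optimism and on-policy convergence together give optimality is the argument of Sunehag and Hutter [10], who build optimism into the agent. Worst-case values of partial models are familiar from robust control [11]. Our steady lives are a pathwise analogue of the value-stable environments of Ryabko and Hutter [12]. Martin, Everitt, and Hutter [13] showed that shifting the reward range changes a universal agent's attitude to death, and that surviving a risk makes it more confident of its safety. Lattimore, Hutter, and Gavane [14] showed that normalization changes what Solomonoff induction can predict. It matters here as well.

## IV. Curiosity Killed the Bayesian Cat

We first say what it means for mistakes to look recoverable. Fix a computable nondecreasing function $f:\mathbb N\to\{1,2,\dots\}$, which bounds the fluctuations in total reward. Think of $f\equiv1$ for deterministic environments, and $f(u)=\lceil u^{2/3}\rceil$ for noisy ones.

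**Definition 2 (Far-Sighted).** The discount is *far-sighted* for $f$ if $\gamma_t$ is nonincreasing and

$$\phi_t:=\frac1{\Gamma_t}\sum_{v\ge t}(\gamma_v-\gamma_{v+1})f(v)\to0.$$

For $f\equiv1$, this says $\gamma_t/\Gamma_t\to0$. Every discount $\gamma_t=t^{-1-\beta}$ with $\beta>0$ is far-sighted for $\lceil u^{2/3}\rceil$.

Fix an effective list $(\rho_1,\sigma_1),(\rho_2,\sigma_2),\dots$ of all pairs consisting of a rational in $[0,1]$ and a primitive recursive policy. We call these pairs *contracts*. Let $S_\rho(t,u):=\sum_{k=t}^u(r_k-\rho)$.

**Definition 3 (Honor, Steady).** Given $N$, a finite or infinite history *honors* contract $i$ if, for every interval $[t,u]$ within it,

- $S_{\rho_i}(t,u)\le Nf(u)$, and
- $S_{\rho_i}(t,u)\ge-Nf(u)$ if $\sigma_i$ is executed on $[t,u]$.

A life is *$N$-steady with wage $\rho$* if it honors some contract $i\le N$ with $\rho_i=\rho$.

So in a steady life, some policy earns about $\rho$ per step whenever the agent returns to it, and nothing the agent does earns much more. There is no Markov assumption, and the observations may be arbitrarily complex. The agent is not told the contract.

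As in [1], a *context* is a set of finite histories, and it *occurs* at time $t$ if it contains $h_{<t}$.

**Definition 4 (Inaccessible).** A context $D$ *becomes inaccessible* if, for every $j$, the maximum over all policies of the $\mu$-probability that $D$ occurs in the $j$ steps after $h_{<t}$ tends to 0 as $t\to\infty$.

When $D$ describes the agent's destruction, we follow [1] in calling this incapacitation. Unlike [1], we treat only decidable $D$, and in exchange we allow arbitrary policies in the definition.

**Theorem 1 (Curiosity Killed the Bayesian Cat).** *Suppose the discount is far-sighted for $f$. There is a constant $c>0$ such that, in every computable environment $\mu$, the following holds with probability 1. If, for some $N$, AIXI's life is $N$-steady with wage $\rho\le c\,2^{-K(N)}$, then:*

1. *AIXI tries everything. For every computable policy $\pi$, every decidable context $C$ that occurs infinitely often, and every $m\ge1$, there are infinitely many $t$ such that $h_{<t}\in C$ and $\pi$ is executed on an interval $[t,u]$ of length at least $mf(u)$.*
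2. *Every decidable context occurs infinitely often or becomes inaccessible.*
3. *$V^{\pi^*}_\mu(h_{<t})\to\rho$.*

*In particular, if destruction is decidable and every life without destruction is steady in this way, then AIXI is destroyed or incapacitated with probability 1.*

The bound on $\rho$ plays the role of the No Heaven Assumption in [1]. It depends very weakly on $N$, because an $N$-steady life is $N'$-steady for every $N'\ge N$. Let $g\ge1$ be any computable, nondecreasing, unbounded integer function. The least $N'$ with $g(N')>g(N)$ has $K(N')\le2\log_2g(N)+O(1)$. So $\rho\le c_g/g(N)^2$ suffices, and $g$ may be the iterated logarithm or anything slower.

To apply the theorem, say that $\mu$ is *$\nu$ with hidden traps $D$* if $D$ is decidable and $\mu(h)\le\nu(h)$ whenever no prefix of $h$, including $h$ itself, lies in $D$. For example, $\mu$ may destroy the agent with any computable, history-dependent probability, and otherwise behave like $\nu$. An MDP is *communicating* if every state can be reached from every other. This is the condition called ergodicity in [1].

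**Corollary 1 (Ergodic Environments with Hidden Traps).** *Suppose the discount is far-sighted for $\lceil u^{2/3}\rceil$. There is $c'>0$ with the following property. Let $\nu$ be a finite communicating MDP with rational parameters, whose tables take at most $n$ bits, and whose optimal average reward is $\rho\le c'2^{-K(n)}$. Let $\mu$ be $\nu$ with hidden traps $D$. Then with probability at least $1-1/n$, $D$ occurs or becomes inaccessible. If $\mu=\nu$, then AIXI's value converges to $\rho$ with probability at least $1-1/n$.*

*If $\nu$ is deterministic, both probabilities are 1, the states need not be observed, and far-sightedness for $f\equiv1$ suffices.*

The threshold does not depend on the traps, and $n$ can be any simply described upper bound. The proof is in Appendix A.

The proof of Theorem 1 concerns what AIXI expects to happen if a simple regularity fails.

**Definition 5 (Law, Guarantee).** A *law* $L$ is a nonempty, decidable, prefix-closed set of histories such that, for each $h\in L$ and each action $a$, some $hae$ lies in $L$. Members of $L$ are *lawful*, and so are lives all of whose prefixes lie in $L$. For lawful $h_{<t}$, the *guarantee* $V^\pi_L(h_{<t})$ is the infimum of $R_t$ over lawful lives that extend $h_{<t}$ and execute $\pi$ from time $t$ on. Let $V_L:=\sup_\pi V^\pi_L$.

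**Lemma 1 (Heaven).** *There is $c_0\in(0,1]$ such that every law $L$ has the following property, with $\kappa_L:=c_02^{-K(L)}$. If $h\in L$ and $g=hae\notin L$, then under every policy, the $\xi$-probability given $g$ that all later percepts are $\top$ is at least $\kappa_L$.*

*Proof.* For a semimeasure $\nu$, let $\nu^L$ behave like $\nu$ up to and including the first step that leaves $L$, and output $\top$ forever after. An index for $\nu^L$ can be computed from indices for $\nu$ and $L$, and this map can be taken to be injective.

In the first case of Definition 1, each $\nu_i^L$ therefore has its own index, of complexity at most $K(i)+K(L)+O(1)$. Summing over $i$ gives $M\ge\kappa_LM^L$. In the second case, $M^L$ is a lower semicomputable semimeasure with an index of complexity at most $K(L)+O(1)$, and the same inequality follows from universality.

If $g'$ extends $g$ with any actions and only $\top$ percepts, then $M(g')\ge\kappa_LM^L(g')=\kappa_LM(g)$. The $\xi$-probability of those percepts given $g$ is at least $M(g')/M(g)\ge\kappa_L$. Let the length of $g'$ tend to infinity. ∎

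When a law fails, the agent loses at most what the law guaranteed, and it gains a chance $\kappa_L$ of maximal reward. If the guarantee was small, the exchange is favorable. This is so however improbable the failure is, and whenever it comes.

**Lemma 2 (Optimism).** *Let $h=h_{<t}$ be lawful, and suppose $V_L\le s:=\lambda\kappa_L/2$ at $h$ and all its lawful extensions. For every policy $\pi$, writing $q:=V^\pi_L(h)$,*

$$V^\pi_\xi(h)\ \ge\ q+\tfrac12\,\mathbb E^\pi_\xi\big[(R_t-q)^+\mid h\big].$$

*Proof.* All expectations are under $\mathrm P^\pi_\xi(\cdot\mid h)$. Let $u\ge t$ be the step at which the history leaves $L$, with $u=\infty$ and $\Gamma_\infty=0$ if it never does. Put

$$A:=\frac1{\Gamma_t}\sum_{t\le k<u}\gamma_kr_k,\qquad G:=\frac{\Gamma_u}{\Gamma_t}.$$

We claim $q\le A+sG$. If $u=\infty$, the life is lawful and $A=R_t\ge q$. If $u<\infty$, then $h_{<u}$ is lawful and $V^\pi_L(h_{<u})\le s$. So for every $\delta>0$, some lawful life extends $h_{<u}$, executes $\pi$ from time $t$ on, and has $R_t\le A+(s+\delta)G$. This proves the claim.

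Hence $Z:=R_t+sG-q$ satisfies $Z\ge R_t-A\ge0$. Applying Lemma 1 just after step $u$,

$$\mathbb EZ\ \ge\ \mathbb E[R_t-A]\ \ge\ \kappa_L\,\mathbb E[\Gamma_{u+1}/\Gamma_t]\ \ge\ \kappa_L\lambda\,\mathbb EG\ =\ 2s\,\mathbb EG.$$

Therefore $V^\pi_\xi(h)-q=\mathbb EZ-s\,\mathbb EG\ge\frac12\mathbb EZ$. Finally, $Z\ge0$ and $Z\ge R_t-q$, so $Z\ge(R_t-q)^+$. ∎

Call a law *lean* if $V_L\le\lambda\kappa_L/2$ at all sufficiently long lawful histories.

**Definition 6 (Experiment).** An *experiment* is a decidable set $X$ of history–action pairs. It is *performed* at time $t$ if $(h_{<t},a_t)\in X$. A policy performs $X$ *promptly* from $h_{<t}$ if there is $u\ge t$ with $\Gamma_u\ge\frac34\Gamma_t$ such that, whatever the percepts, the policy performs $X$ at some time in $[t,u]$.

The next lemma says that AIXI gives up an experiment only if it earns a fixed premium for doing so.

**Lemma 3 (The Price of Restraint).** *Let $L$ be lean and $\mu$ computable. With probability 1, if AIXI's life is lawful, then:*

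*(a) $\liminf_t\big(V^{\pi^*}_\mu(h_{<t})-V_L(h_{<t})\big)\ge0$.*

*(b) For every experiment $X$ performed only finitely often, there is $\eta>0$ such that, for all large $t$ and every $\pi$ that performs $X$ promptly from $h_{<t}$,*

$$V^{\pi^*}_\mu(h_{<t})\ge V^\pi_L(h_{<t})+\eta.$$

*Proof.* Lemma 2 gives $V^*_\xi(h_{<t})\ge V_L(h_{<t})$ for large $t$, so (a) follows from (2).

The ratio $M(h_{<t})/\mu(h_{<t})$ is a nonnegative supermartingale, so its supremum $B$ is finite with probability 1. Fix a lawful life on which $B<\infty$ and (2) holds. Suppose $X$ is performed exactly $n-1$ times.

Let $\nu$ behave like $\mu$ before the $n$th performance of $X$, and output $\top$ from that step on. This environment is computable, and $\nu(h_{<t})=\mu(h_{<t})$ along the life. Take $t$ after the last performance, and large enough for Lemma 2 to apply. If $\pi$ performs $X$ promptly, then $R_t\ge3/4$ almost surely under $\pi$ and $\nu$, while $q:=V^\pi_L(h_{<t})\le1/2$. By (1),

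$$\mathbb E^\pi_\xi[(R_t-q)^+\mid h_{<t}]\ge\frac{w_\nu}{4B}.$$

Lemma 2 gives $V^*_\xi(h_{<t})\ge q+w_\nu/(8B)$. By (2), we may take $\eta=w_\nu/(16B)$. ∎

In a steady life there is no such premium, since a far-sighted agent can experiment and then return to its wage. To keep the threshold high, we use a law that does not name the true contract. It says only that one of the first $N$ contracts holds.

*Proof of Theorem 1.* **Step 1: the law.** Fix $N$. Let $k=K(N)+d$, for a positive integer $d$ chosen below, and let $I:=\{i\le N:\rho_i\le2^{-k}\}$. We may assume $I\ne\emptyset$. Let $L$ consist of the histories that honor some contract in $I$. This set is decidable and prefix-closed. A history that honors contract $i$ still honors it after any action followed by reward $\rho_i$, so $L$ is a law.

A shortest program for $N$ reveals both $N$ and $K(N)$. Hence $K(L)\le K(N)+2\log_2d+O(1)$. We can therefore choose $d$, independently of $N$, so that $2^{-k}\le\lambda\kappa_L/4$. Set $c:=2^{-d}$. Every life satisfying the hypothesis for this $N$ is lawful. As there are countably many $N$, it is enough to treat this one.

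Writing each $\gamma_j$ as $\sum_{v\ge j}(\gamma_v-\gamma_{v+1})$ gives, for every number $\rho'$,

$$R_t-\rho'=\frac1{\Gamma_t}\sum_{v\ge t}(\gamma_v-\gamma_{v+1})\,S_{\rho'}(t,v).\tag{3}$$

So a life that honors contract $i$ has $R_t\le\rho_i+N\phi_t$. Since $I$ is finite, every lawful life honors some single contract in $I$. Thus $V_L(h_{<t})\le2^{-k}+N\phi_t$, and $L$ is lean.

**Step 2: AIXI's value.** Let $\Lambda_i$ be the event that the whole life honors contract $i$. Then

$$V^{\pi^*}_\mu(h_{<t})\le\rho_i+N\phi_t+\mathrm P^{\pi^*}_\mu(\Lambda_i^c\mid h_{<t}).$$

By Lévy's zero–one law, the last term tends to 0 almost surely on $\Lambda_i$. Fix a lawful life outside these null sets and that of Lemma 3. Let $J\subseteq I$ be the set of contracts it honors, and let $\rho_0:=\min_{i\in J}\rho_i$. Then

$$\limsup_tV^{\pi^*}_\mu(h_{<t})\le\rho_0.\tag{4}$$

From now on, $t$ is large enough that $J$ is exactly the set of contracts in $I$ honored by $h_{<t}$.

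**Step 3: recovery.** Let $\sigma$ be the policy that follows $\sigma_i$ for the least $i\in I$ honored so far, and plays $0$ if there is none. Consider a lawful continuation of $h_{<t}$ that executes $\sigma$ on $[t',v]$, where $t'\ge t$.

The index followed lies in $J$ and never decreases, so it is constant on each of at most $N$ subintervals. On each subinterval, the contract being followed remains honored except possibly at the last step. Each subinterval thus contributes at least $-Nf(v)-1$ to $S_{\rho_0}(t',v)$, and

$$S_{\rho_0}(t',v)\ge-N(N+1)f(v).\tag{5}$$

By (3), $V_L(h_{<t})\ge\rho_0-N(N+1)\phi_t$. Lemma 3(a) and (4) now give $V^{\pi^*}_\mu(h_{<t})\to\rho_0$.

**Step 4: trying everything.** Fix $\pi$, $C$, and $m$ as in the first claim. Let $u(t)$ be the least $u\ge t$ with $u-t+1\ge mf(u)$, or $\infty$ if there is none. By minimality, and since $f$ is nondecreasing and integer-valued,

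$$\min\{v,u(t)\}-t+1\le mf(v)\qquad\text{for all }v\ge t.\tag{6}$$

Multiplying by $(\gamma_v-\gamma_{v+1})/\Gamma_t$ and summing over $v$ gives $1-\Gamma_{u(t)+1}/\Gamma_t\le m\phi_t$. So for large $t$, $u(t)$ is finite and $\Gamma_{u(t)}\ge\frac34\Gamma_t$.

Let $X$ be the experiment of completing an execution of $\pi$ on an interval $[t,u(t)]$ with $h_{<t}\in C$. This is decidable. For large $t$ with $h_{<t}\in C$, let $\pi_t$ execute $\pi$ on $[t,u(t)]$ and $\sigma$ afterward. It performs $X$ promptly. By (5) and (6), its lawful continuations satisfy $S_{\rho_0}(t,v)\ge-(m+N^2+N)f(v)$ for all $v\ge t$. So by (3),

$$V^{\pi_t}_L(h_{<t})\ge\rho_0-(m+N^2+N)\phi_t.$$

If $X$ were performed only finitely often, Lemma 3(b) would give $\limsup_tV^{\pi^*}_\mu(h_{<t})\ge\rho_0+\eta$, contradicting (4). This proves the first claim.

**Step 5: the wage.** Suppose some $i\in J$ has $\rho_i>\rho_0$. Take $m>2N/(\rho_i-\rho_0)$. By Step 4, $\sigma_i$ is executed on an interval $[t,u]$ of length at least $mf(u)$. There,

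$$S_{\rho_0}(t,u)\ge-Nf(u)+(\rho_i-\rho_0)mf(u)>Nf(u).$$

This is impossible, since the life honors a contract with wage $\rho_0$. So all contracts in $J$ have the same wage, and $\rho=\rho_0$. With Step 3, this proves the third claim.

**Step 6: destruction.** Let $D$ be decidable. Let $p_0$ be its indicator function, and define

$$q_j(h,a):=\sum_e\mu(e\mid ha)\,p_{j-1}(hae),\qquad p_j(h):=\max_aq_j(h,a).$$

Thus $p_j(h)$ is the maximal probability of being in $D$ exactly $j$ steps after $h$. These functions are computable, since each sum can be truncated once nearly all of the $\mu$-mass has been listed. So for each rational $\varepsilon>0$, there is an experiment $X_{j,\varepsilon}$ that contains all pairs with $q_j\ge3\varepsilon$ and only pairs with $q_j\ge2\varepsilon$.

Suppose $p_j(h_{<t})\ge3\varepsilon$ infinitely often. Apply the first claim to the context in which $X_{j,\varepsilon}$ can be performed, and to a computable policy that performs it there. It follows that $X_{j,\varepsilon}$ is performed infinitely often. At each performance, the conditional probability that $p_{j-1}(h_{<t+1})\ge\varepsilon$ is at least $\varepsilon$. By the conditional Borel–Cantelli lemma, this happens infinitely often, outside a null set.

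Discard these null sets for the countably many $D$, $j$, and $\varepsilon$. By induction, if $\limsup_tp_j(h_{<t})>0$ for some $j$, then $D$ occurs infinitely often. Otherwise $p_1+\dots+p_j\to0$ along the life for every $j$, and $D$ becomes inaccessible. ∎

## V. When AIXI Stops Exploring

We now drop far-sightedness and steadiness. In a deterministic environment, the same lemmas determine exactly which experiments AIXI repeats. Define the *cost* of an action by $\Delta(h,a):=V^*_\mu(h)-Q^*_\mu(h,a)$. Along AIXI's life, let

$$\Delta_t(X):=\min\{\Delta(h_{<t},a):(h_{<t},a)\in X\},$$

with $\min\emptyset=\infty$.

**Theorem 2 (Optimality at Low Reward).** *There is $c_1>0$ such that the following holds. Let $\mu$ be deterministic and computable, with $V^*_\mu\le c_12^{-K(\mu)}$ at every history it can produce. Then:*

*(a) $V^*_\mu(h_{<t})-V^{\pi^*}_\mu(h_{<t})\to0$.*

*(b) An experiment $X$ is performed infinitely often if and only if $\liminf_t\Delta_t(X)=0$.*

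*(c) If $\gamma_t=\gamma^t$, then*

$$\sum_t\big(V^*_\mu(h_{<t})-V^{\pi^*}_\mu(h_{<t})\big)\le\frac{K(\mu)\ln2+O(1)}{1-\gamma}.$$

Part (a) is strong asymptotic optimality [15] in the environment $\mu$. Multiplying all rewards by $2^{-k}$ adds at most $2\log_2k+O(1)$ to the complexity. So every deterministic computable environment $\mu$ meets the hypothesis after rescaling with any $k\ge K(\mu)+2\log_2K(\mu)+O(1)$. Changing the universal machine changes this bound by an additive constant.

*Proof.* Let $L$ be the set of histories that $\mu$ can produce. This is a law, with $K(L)\le K(\mu)+O(1)$ and $V^\pi_L=V^\pi_\mu$. For small enough $c_1$, we have $V_L\le\lambda\kappa_L/2$ on all of $L$. Part (a) is then Lemma 3(a).

For (b), note that $\Delta(h_{<t},a_t)\le V^*_\mu(h_{<t})-V^{\pi^*}_\mu(h_{<t})\to0$. So an experiment performed infinitely often has $\liminf_t\Delta_t(X)=0$. Conversely, suppose $X$ is performed finitely often. If $(h_{<t},a)\in X$, every policy that begins with $a$ performs $X$ promptly. For large $t$, Lemma 3(b) gives

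$$V^*_\mu(h_{<t})\ge V^{\pi^*}_\mu(h_{<t})\ge Q^*_\mu(h_{<t},a)+\eta,$$

so $\Delta_t(X)\ge\eta$.

For (c), let $\delta_j:=1-\xi(e_j\mid h_{<j}a_j)$ along the true life. By (1), $\prod_j(1-\delta_j)\ge w_\mu$, so $\sum_j\delta_j\le\ln(1/w_\mu)$. Under $\mathrm P^{\pi^*}_\xi(\cdot\mid h_{<t})$, the first departure from the true life comes at step $j$ with probability at most $\delta_j$, and it raises the return by at most $\gamma^{j-t}$. With Lemma 2, this gives

$$V^*_\mu(h_{<t})\le V^*_\xi(h_{<t})\le V^{\pi^*}_\mu(h_{<t})+\sum_{j\ge t}\gamma^{j-t}\delta_j.$$

Sum over $t$. ∎

The exponential dependence on $K(\mu)$ is necessary. Let $\mu_k$ always output observation $0$, and pay $2^{-k}$ for action $0$ and nothing for any other action. Let $n_k\in\mathbb N\cup\{\infty\}$ be the number of nonzero actions that AIXI takes in $\mu_k$.

**Theorem 3 (Sharp Threshold).** *Let $\gamma_t=\gamma^t$. For all large $k$, we have $\log_2n_k=k\pm O(\log k)$. Moreover, there is a deterministic environment with rewards at most $2^{-k+1}$ and complexity at most $k+O(\log k)$ in which AIXI's value is eventually half the optimum.*

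*Proof.* Since $K(\mu_k)=O(\log k)$, Theorem 2 applies for large $k$. Each nonzero action costs $(1-\gamma)2^{-k}$, so part (c) gives $n_k=O(2^k\log k)$.

Let $\mu'_k$ agree with $\mu_k$, except that every nonzero action after the first $n_k$ pays $2^{-k+1}$. Then

$$K(\mu'_k)\le\log_2(n_k+1)+O(\log k)\le k+O(\log k).$$

AIXI has the same life in both environments. So in $\mu'_k$ its value is eventually $2^{-k}$, while the optimum is $2^{-k+1}$.

By Theorem 2(a), this forces $2^{-k+1}>c_12^{-K(\mu'_k)}$. Hence $K(\mu'_k)\ge k-O(1)$, and the displayed inequality gives the lower bound on $n_k$. ∎

## VI. Discussion

The following example isolates the role of the horizon.

**Example 1 (The Ledge).** Modify $\mu_k$ so that each nonzero action, a jump, destroys the agent with rational probability $\varepsilon\in(0,1)$. While AIXI is intact, its history is the one it has in $\mu_k$. So it survives forever with probability $(1-\varepsilon)^{n_k}$. In $\mu_k$, a jump at time $t$ costs $2^{-k}\gamma_t/\Gamma_t$. By Theorem 2(b), for all large $k$ and every $\varepsilon$,

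$$\text{AIXI is destroyed with probability 1}\iff\liminf_t\gamma_t/\Gamma_t=0.$$

Jumping never pays, and the true environment has positive posterior weight throughout. But some hypothesis always says that the next jump leads to maximal reward, and Lemma 2 shows that the hypotheses predicting disaster cannot cancel it. The only remaining objection is one step of lost reward. To a far-sighted agent, that eventually matters too little.

We now turn to the limits of Theorem 1. The constant $c$ comes from the lengths of programs, so it may be very small. It must depend on the machine. For a given wage, a dogmatic prior [4] can put nearly all its weight on an environment that ends all reward at the first nonzero action, and AIXI will then never take one.

The dependence on $N$, although slower than any computable function, cannot be removed either.

**Proposition 1.** *Let $\gamma_t=1/(t(t+1))$ and $f\equiv1$. For all large $k$, there is a computable environment in which AIXI's life is $N$-steady with wage $2^{-k}$ for some $N$, and AIXI takes only finitely many nonzero actions.*

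*Proof.* The environment pays $2^{-k}$ at every step, except during penalties. A nonzero action at a time $t$ outside a penalty starts one, which sets the rewards at times $t,\dots,2t-1$ to 0. Since $\Gamma_t=1/t$, starting a penalty costs $2^{-k-1}$. The environment has complexity $O(\log k)$, so by Theorem 2(b), AIXI starts finitely many penalties. After the last one, it always plays $0$ and receives $2^{-k}$. That life is $N$-steady for large $N$. ∎

Finally, AIXI is often defined from a universal semimeasure without normalization, with the missing mass counted as zero reward forever [4], [13]. Theorem 1 does not extend to that agent for every prior. A model can fall silent without visibly breaking a law, and Lemma 1 does not offset the fear of silence.

**Proposition 2.** *Let $\gamma_t$ and $\Gamma_t$ be computable. There is a universal semimeasure whose unnormalized agent, for every rational $s\in(0,1]$, takes only finitely many nonzero actions in the environment that always outputs $(0,s)$.*

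For $s=2^{-k}$, that life is $N$-steady with $K(N)=O(\log k)$. So for any $c$, it meets the hypothesis of Theorem 1 once $k$ is large. Unlike a dogmatic prior, this semimeasure is chosen before the reward level. The proof is in Appendix B.

## VII. Conclusion

The danger identified by Cohen, Catt, and Hutter does not require designing an agent to be asymptotically optimal. It arises from maximizing expected reward under any of the universal priors of Definition 1, given a growing horizon, a small average reward, and a world that looks forgiving. The same optimism makes AIXI optimal in all deterministic environments up to a complexity set by the reward scale.

Together with [8], this shows that the position of the true rewards within the agent's subjective range is a safety parameter. Near the top of the range, a universal agent avoids simple unprecedented events. Near the bottom, it seeks out every experiment it can afford. What a given machine does between those two regimes remains open.

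## Appendix A: Proof of Corollary 1

Let $x_t$ be the state after step $t$, with $x_0$ fixed. A finite communicating MDP with optimal average reward $\rho$ has a function $b$ on states such that

$$\rho+b(x)=\max_a\mathbb E[r+b(x')\mid x,a]$$

for all $x$, and any solution $(\rho,b)$ of this equation has the optimal $\rho$ [16]. Once the maximizing actions are fixed, these conditions are rational linear equations and inequalities. So a rational solution exists and can be found by search. Let $\sigma$ choose a maximizing action in the current state. It is primitive recursive, and an index of the contract $(\rho,\sigma)$ is computable from the MDP.

Let $\zeta_k$ be $r_k+b(x_k)$ minus its $\nu$-expectation given $h_{<k}a_k$. Then

$$r_k-\rho\le\zeta_k+b(x_{k-1})-b(x_k),\tag{7}$$

with equality when $a_k=\sigma(h_{<k})$. The $\zeta_k$ are martingale differences bounded by $B:=1+\max b-\min b$. By Azuma's inequality, under any policy,

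$$\mathrm P_\nu\Big(\exists u:\Big|\sum_{k\le u}\zeta_k\Big|>Tu^{2/3}\Big)\le\sum_{u\ge1}2\exp\Big(-\frac{T^2u^{1/3}}{2B^2}\Big).$$

This is at most $1/n$ for an integer $T$ computable from $B$ and $n$. Outside this event, summing (7) shows that the life honors $(\rho,\sigma)$ for every $N\ge2T+B$.

There are finitely many MDPs of at most $n$ bits. So one $N$, computable from $n$, exceeds all of these bounds and all of the contract indices. Since $K(N)\le K(n)+O(1)$, a small enough $c'$ ensures $\rho\le c\,2^{-K(N)}$.

Consider the histories that break the contract for the first time at their last step and have no prefix in $D$. They form a prefix-free set, and each is no more probable under $\mu$ than under $\nu$. So with $\mu$-probability at least $1-1/n$, either $D$ occurs or the life is $N$-steady. Theorem 1 gives both conclusions, taking $D=\emptyset$ for the second.

If $\nu$ is deterministic, then $\zeta_k=0$, so the contract is honored surely with $f\equiv1$. In that case $\sigma$ can compute the state from the past actions. ∎

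## Appendix B: Proof of Proposition 2

For a semimeasure $M$, a history $g=h_{<t}$, and a policy $\pi$, let

$$W^\pi_M(g):=\frac1{\Gamma_t}\sum_{k\ge t}\gamma_k\sum_{h_{<k+1}}r_k\,M(h_{<k+1}),$$

where the inner sum ranges over the extensions of $g$ that execute $\pi$ on $[t,k]$. The unnormalized agent maximizes $W^\pi_M(g)$, and its subjective value is $W^\pi_M(g)/M(g)$.

A *finite plan* is a policy that plays $0$ at all but finitely many histories. For lower semicomputable $M$ and finite plans, $W$ is uniformly lower semicomputable. If a policy has $W>x$, then so does a finite plan with the same first action, since finitely many terms of the sum already exceed $x$.

**The construction.** Fix a universal semimeasure $M$. Consider each first step $h_1=ae$ with $e=(0,s)$ and $s>0$, and each $b\in\{8^{-1},8^{-2},\dots\}$ with $b<M(h_1)$. For each such pair we define a *guard*, which falls silent after a nonzero action unless that action has been released.

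Let $g$ begin with $h_1$ and have all percepts equal to $e$. A *lure* at $g$ is a finite plan $\pi$ with $W^\pi_M(g)>50sb$. The guard *releases* the pair $(g,a')$ if some lure at $g$ begins with $a'$. For the first lure enumerated at $g$, it also releases the finitely many pairs with nonzero action along that lure's all-$e$ continuation. The released pairs are computably enumerable.

The guard assigns mass $7b/8$ to each history that begins with $h_1$, has all percepts $e$, and takes later nonzero actions only at released pairs. It assigns 0 to all other nonempty histories. Let $G$ be the sum of all guards, with $G(\epsilon):=1$. The guards for $h_1$ have total mass equal to the largest admissible $b$, which is less than $M(h_1)$. So $G$ is a lower semicomputable semimeasure, and

$$M':=\tfrac12\big(G+\tfrac1{100}M\big)$$

is universal.

**The agent's behavior.** Let $h_1$ be the first step of the unnormalized $M'$-agent in the constant environment. Let $b$ be the largest admissible value, and call its guard the main guard. The other guards for $h_1$ have total mass $b/8$, and $M(h_1)\le8b$. Hence $2M'(g)\le1.08\,b$ along the life.

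Suppose the main guard assigns mass to the current history $g$. Playing $0$ forever gives $2W_{M'}\ge7sb/8$. A policy that begins with a nonzero action the main guard has not released gives at most $sb/8+50sb/100=5sb/8$. So the agent never takes such an action. By induction, the main guard assigns mass to every nonempty prefix of the life.

If the main guard has a lure at such a prefix $g$, then following the first one enumerated gives $2W_{M'}\ge7sb/8+sb/2$. The agent's subjective value at $g$ is then at least $(11s/8)/1.08>5s/4$.

However, $M'(h_{<t})$ decreases to a positive limit, because $M'$ dominates the constant environment. So the subjective probability of the entire true future tends to 1, and the subjective value tends to $s$. Thus only finitely many prefixes have a lure. Each of them releases finitely many pairs, and every released pair on the life comes from one of them. The agent therefore takes finitely many nonzero actions. ∎
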